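\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Leg}{Leg}

\title{\LARGE\bf A short proof of the nonsmooth Herglotz principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the Herglotz principle with impacts, due to L\'opez-Gord\'on, Colombo and de Le\'on. By switching a variation off abruptly, we show that a path is critical exactly when the action varies according to $\delta z=p\,\delta q-E\,\delta t$ all along it. The equations of motion are the derivative of this identity, and the impact law is the continuity of its left-hand side. The proof needs no integrating factor, no integral formula for the first variation and no fundamental lemma of the calculus of variations. A damped billiard illustrates the argument.
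\end{abstract}

\section{Introduction}

Many mechanical systems with friction admit a variational description once the Lagrangian is allowed to depend on the action $z$. The action is then defined by the differential equation $\dot z=L(q,\dot q,z)$, and the motions are the curves which make its final value stationary. This is the principle of Herglotz \cite{Herglotz}, the Lagrangian counterpart of contact Hamiltonian mechanics. In the absence of impacts, it has been treated by direct variation \cite{dLL}, by Lagrange multipliers \cite{vakonomic}, by the maximum principle \cite{control} and by Poincar\'e--Cartan methods \cite{MassaPagani}. Absolutely continuous minimizers are handled in \cite{Cannarsa} with a generalized du Bois-Reymond lemma.

A collision produces a corner in the trajectory, whose time and place must both be varied. A path space suited to this situation was built by Fetecau, Marsden, Ortiz and West \cite{FMOW}. L\'opez-Gord\'on, Colombo and de Le\'on \cite[Theorem~1]{LCL} characterized the critical points of the Herglotz action on that space (see also \cite{thesis}): they solve the Herglotz equations, and their energy and tangential momentum do not jump at the impact. The proof in \cite{LCL} solves the linearized equation for $z$ with an integrating factor and integrates the position and time terms by parts on each side of the impact. The resulting integrals and boundary terms are then separated, which requires the fundamental lemma of the calculus of variations.

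Here the linearized equation is never solved. The idea is that, along a critical path, $\delta z$ cannot remember the past: if a variation is switched off, then $\delta z$ must return to zero with it, since otherwise it would still be nonzero at the final time. This forces
\begin{equation}\label{eq:idea}
 \delta z=p\,\delta q-E\,\delta t
\end{equation}
at every instant, where $p$ is the momentum and $E$ the energy. Both directions of the theorem are then read off by substituting \eqref{eq:idea} into the linearized equation.

Formula \eqref{eq:idea} is the classical expression for the differential of the action function, which is usually deduced from the equations of motion \cite[\S46]{Arnold}. Obtaining equations by matching two expressions for the momentum is familiar in discrete mechanics, including the contact case \cite{VBS}. Steep cut-off functions and the parametric form of a Lagrangian are also standard tools. Our contribution is to derive \eqref{eq:idea} directly from criticality, and to obtain the whole theorem from it.

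The paper is arranged as follows. Section~\ref{sec:main} contains the setting, the theorem and its complete proof. Section~\ref{sec:billiard} treats a damped billiard. Section~\ref{sec:contact} interprets the argument in contact geometry, and Section~\ref{sec:conclusions} closes with some perspectives.

\section{Herglotz principle for paths with an impact}\label{sec:main}

\subsection{Paths and their variations}

Let $Q$ be a manifold, let $C\subset Q$ be a submanifold with boundary, and let $L\colon TQ\times\RR\to\RR$ be smooth. In coordinates $(q^j,\dot q^j,z)$, the momenta and the energy are
\[
 p_j=\frac{\partial L}{\partial\dot q^j},\qquad E_L=p_j\dot q^j-L .
\]
Fix $\tau_i\in(0,1)$, and call $[0,\tau_i]$ and $[\tau_i,1]$ the \emph{arcs}. A prime denotes $\dd/\dd\tau$, and the superscripts $\pm$ denote one-sided limits at $\tau_i$.

Following \cite{FMOW,LCL}, a \emph{path} is a map $c=(c_t,c_q)\colon[0,1]\to\RR\times Q$ such that $c_t$ is smooth with $c_t'>0$, $c_q$ is continuous and $C^2$ on each arc, and $c_q(\tau_i)\in\partial C$. The time $c_t(\tau_i)$ of the impact is therefore free. Let $\widehat\Omega$ be the set of paths with prescribed endpoints $c(0)$ and $c(1)$.\footnote{In \cite{LCL} the initial and final times are fixed in the course of the proof, through the condition $\theta(0)=\theta(1)=0$. Remark~\ref{rem:free} shows that this is necessary.}

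A \emph{variation} of $c\in\widehat\Omega$ is a vector field $\xi=(\theta,u)$ along $c$, with $\theta$ smooth and $u$ continuous and $C^2$ on each arc, such that
\[
 \xi(0)=0,\quad \xi(1)=0,\quad
 \xi(\tau_i)\in V\coloneqq\RR\times T_{c_q(\tau_i)}\partial C .
\]
These are the tangent vectors to $\widehat\Omega$ at $c$. Indeed, $\xi$ is the velocity at $\lambda=0$ of the family $c^\lambda=(c_t+\lambda\theta,\exp_{c_q}\lambda u)$, which lies in $\widehat\Omega$ for small $\lambda$ if the metric is chosen Euclidean in a chart flattening $\partial C$ near $c_q(\tau_i)$.

The product of a variation and a smooth function of $\tau$ is again a variation. Moreover, multiplying a coordinate-constant vector by a bump function shows that
\begin{itemize}
\item[(V)] $\xi(\tau_i)$ can be any vector of $V$, and $\xi(s)$ can be any tangent vector at $c(s)$ when $s\notin\{0,\tau_i,1\}$.
\end{itemize}

\subsection{The action and its critical points}

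Write $x=(t,q)$ and $F(x,x',z)=t'L(q,q'/t',z)$. With subscripts denoting partial derivatives, we have
\begin{equation}\label{eq:F}
\begin{gathered}
 F_x=(0,\,t'L_q),\qquad F_z=t'L_z,\\
 P\coloneqq F_{x'}=(-E_L,\,p).
\end{gathered}
\end{equation}
The \emph{action} of $c$ is $\widehat{\mathcal A}(c)=z(1)$, where $z$ is the continuous solution of
\begin{equation}\label{eq:z}
 z'=F(c,c',z),\qquad z(0)=z_0 .
\end{equation}
It is defined whenever this solution exists on $[0,1]$. From now on, $L$ and its derivatives are evaluated along $\chi=(c_q,c_q'/c_t',z)$, which is $C^1$ on each arc, and $\dd/\dd t=(1/c_t')\,\dd/\dd\tau$.

Recall that if the right-hand side of an ordinary differential equation is continuous, together with its derivatives in the unknown and in a parameter, then the solution is $C^1$ in the parameter and the initial value, and its derivative solves the linearized equation \cite[Ch.~V]{Hartman}. Apply this to \eqref{eq:z} for a family $c^\lambda$ with velocity $\xi$, on one arc after the other. It shows that $\varphi_\xi=\partial_\lambda z^\lambda|_{\lambda=0}$ is the unique \emph{continuous} function on $[0,1]$ satisfying
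\begin{equation}\label{eq:lin}
 \varphi'=F_z\,\varphi+F_x\cdot\xi+P\cdot\xi',\qquad\varphi(0)=0,
\end{equation}
the differential equation being imposed on each arc. The path $c$ is a \emph{critical point} of $\widehat{\mathcal A}$ if $\varphi_\xi(1)=0$ for every variation $\xi$.

Theorem~1 of \cite{LCL} is the equivalence of (a) and (c) below. It is stated there for regular $L$, a hypothesis which will not be needed.

\begin{theorem}[Nonsmooth Herglotz principle]\label{thm:main}
For a path $c\in\widehat\Omega$, the following statements are equivalent.
\begin{enumerate}
\item[(a)] The path $c$ is a critical point of $\widehat{\mathcal A}$.
\item[(b)] For every variation $\xi=(\theta,u)$ and all $\tau\neq\tau_i$,
\[
 \varphi_\xi=P\cdot\xi=p_ju^j-E_L\theta .
\]
\item[(c)] For all $\tau\ne\tau_i$,
\begin{subequations}\label{eq:motion}
\begin{gather}
 \frac{\partial L}{\partial q^j}-\frac{\dd}{\dd t}\frac{\partial L}{\partial\dot q^j}
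 +\frac{\partial L}{\partial\dot q^j}\frac{\partial L}{\partial z}=0,\label{eq:herglotz}\\
 \frac{\dd E_L}{\dd t}=\frac{\partial L}{\partial z}\,E_L,\label{eq:energy}
\end{gather}
\end{subequations}
and, for all $v\in T_{c_q(\tau_i)}\partial C$,
\begin{equation}\label{eq:impact}
 p_j^-v^j=p_j^+v^j,\qquad E_L^-=E_L^+ .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The function $w_\xi=\varphi_\xi-P\cdot\xi$ does not depend on coordinates, and (b) says that it always vanishes. By \eqref{eq:lin} and the product rule, on each arc
\begin{equation}\label{eq:w}
 w_\xi'=F_z\,w_\xi+R\cdot\xi,\qquad R\coloneqq F_x-P'+F_zP .
\end{equation}
Note that $\xi'$ does not appear in this equation.

(a)$\,\Leftrightarrow\,$(b). Since $\xi(1)=0$, statement (a) is the case $\tau=1$ of (b). Conversely, assume (a), and fix $\xi$ and $s\in[0,1)\setminus\{\tau_i\}$. For small $\eps>0$, the interval $J=[s,s+\eps]$ lies in $[0,1]\setminus\{\tau_i\}$. Choose a smooth $\kappa\colon[0,1]\to[0,1]$ equal to $1$ on $[0,s]$ and to $0$ on $[s+\eps,1]$.

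On $[0,s]$ we have $\kappa\xi=\xi$, so $\varphi_{\kappa\xi}=\varphi_\xi$ there. On $[s+\eps,1]$ the function $\varphi_{\kappa\xi}$ solves $\varphi'=F_z\varphi$ and, by (a), vanishes at $1$, so it is zero there. Hence
\[
 w_{\kappa\xi}(s)=w_\xi(s),\qquad w_{\kappa\xi}(s+\eps)=0 .
\]
Let $K$ bound $|F_z|$ and $|R\cdot\xi|$ on both arcs, and put $m=\max_J|w_{\kappa\xi}|$. The mean value theorem and \eqref{eq:w}, applied to $\kappa\xi$, give $m\le\eps K(m+1)$. For $\eps K<1$ it follows that $|w_\xi(s)|\le m\le\eps K/(1-\eps K)$. Letting $\eps\to0$ yields $w_\xi(s)=0$.

(b)$\,\Leftrightarrow\,$(c). We have $w_\xi(0)=0$. By \eqref{eq:w} and uniqueness, $w_\xi$ therefore vanishes identically if and only if $R\cdot\xi=0$ on both arcs and $w_\xi$ has no jump at $\tau_i$. Since $\varphi_\xi$ is continuous, this jump is $(P^--P^+)\cdot\xi(\tau_i)$. By (V) and the continuity of $R$ on each arc, (b) is thus equivalent to
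\[
 R=0\quad\text{and}\quad P^-|_V=P^+|_V .
\]
These are \eqref{eq:motion} and \eqref{eq:impact}, because \eqref{eq:F} gives $P=(-E_L,p)$ and
\[
 R=c_t'\Bigl(\frac{\dd E_L}{\dd t}-L_zE_L,\ L_q-\frac{\dd p}{\dd t}+L_z\,p\Bigr).\qedhere
\]
\end{proof}

\begin{remark}
The same proof applies to finitely many impacts. There is then one arc between each two consecutive impacts, and one condition \eqref{eq:impact} at each impact.
\end{remark}

\begin{remark}\label{rem:free}
Suppose that the initial and final times are left free, so that $\theta(0)$ and $\theta(1)$ are arbitrary. A critical path still satisfies (c). Under (c), both $w_\xi$ and $E_L$ are continuous solutions of $y'=F_zy$, and comparing them at $\tau=0$ gives $w_\xi=\theta(0)E_L$. Consequently,
\[
 \varphi_\xi(1)=\bigl(\theta(0)-\theta(1)\bigr)\,E_L(\chi(1)).
\]
The critical points of the free-time problem are therefore the solutions of (c) with zero energy.
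\end{remark}

\subsection{Hamiltonian form of the equations}

Assume that $\Leg(q,\dot q,z)=(q,p,z)$ is a diffeomorphism onto $T^*Q\times\RR$, and put $H=E_L\circ\Leg^{-1}$. Theorem~\ref{thm:main} then gives the equations of \cite[Proposition~2]{LCL}.

\begin{proposition}
If $c$ is a critical point of $\widehat{\mathcal A}$, then $\Leg\circ\chi$ satisfies
\[
 \frac{\dd q^j}{\dd t}=\frac{\partial H}{\partial p_j},\qquad
 \frac{\dd p_j}{\dd t}=-\frac{\partial H}{\partial q^j}-p_j\frac{\partial H}{\partial z}
\]
on each arc. At the impact, $H^-=H^+$ and $p^+-p^-$ annihilates $T_{c_q(\tau_i)}\partial C$.
\end{proposition}

\begin{proof}
From $\dd E_L=\dot q^j\dd p_j-L_{q^j}\dd q^j-L_z\dd z$ we read off $H_p=\dot q$, $H_q=-L_q$ and $H_z=-L_z$. Substitute these into \eqref{eq:herglotz} and use \eqref{eq:impact}.
\end{proof}

\section{Case study: a damped billiard}\label{sec:billiard}

Circular and elliptical tables are studied in \cite{LCL}. Let $C\subset\RR^n$ be any region with smooth boundary, and take
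\[
 L=\tfrac12|\dot q|^2-\gamma z,\qquad\gamma\in\RR .
\]
Away from the impact, a critical path satisfies $\ddot q=-\gamma\dot q$. Statement (b) computes the variation of the action at the impact from either side:
\[
 \varphi_\xi(\tau_i)=\dot q^{\pm}\cdot u(\tau_i)
 -\bigl(\tfrac12|\dot q^\pm|^2+\gamma z(\tau_i)\bigr)\theta(\tau_i).
\]
Sliding the point of impact along the wall shows that $\dot q^-$ and $\dot q^+$ have the same tangential part. Delaying the impact shows that they have the same length. If the path does have a corner, and $\nu$ is a unit normal to $\partial C$ there, then necessarily
\[
 \dot q^+=\dot q^--2(\dot q^-\cdot\nu)\,\nu .
\]
The reflection is specular for every value of $\gamma$.

\section{Relation with contact geometry}\label{sec:contact}

A regular Lagrangian defines the contact form $\eta_L=\dd z-p_j\dd q^j$ on $TQ\times\RR$ \cite{dLL}. Adjoining time gives the form of Poincar\'e--Cartan type
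\[
 \Theta=\eta_L+E_L\,\dd t .
\]
Equation \eqref{eq:z} says that $\Theta$ vanishes on the velocity of the lifted path $(c_t,\chi)$, whether or not $c$ is critical. The function $w_\xi$ is the value of $\Theta$ on the lifted variation, and \eqref{eq:w} is an instance of the variational equation for integral curves of a Pfaffian system \cite{Griffiths}.

The equivalence of (a) and (b) thus has a geometric reading: \emph{a path is critical if and only if all of its lifted variations lie in $\ker\Theta$}. At the impact, the components $(\theta,u,\varphi_\xi)$ of a variation are continuous, so they are annihilated by both $\Theta^-$ and $\Theta^+$. Subtracting these two relations gives \eqref{eq:impact}.

\section{Conclusions and future work}\label{sec:conclusions}

We have obtained the nonsmooth Herglotz principle from the single identity \eqref{eq:idea}. The linearized equation \eqref{eq:lin} is the starting point both here and in \cite{LCL}. Beyond it, the present proof uses only the product rule, uniqueness for a scalar linear equation, cut-off functions and the mean value theorem.

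The argument suggests two questions:
\begin{itemize}
\item Can it be adapted to paths with infinitely many impacts accumulating in finite time?
\item What replaces the cut-off under vakonomic constraints, where the product of a variation and a function need not be a variation?
\end{itemize}

\end{document}
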